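# Approximation error of single hidden layer neural networks with two fixed weights and several outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For networks with two fixed weights and one output, the approximation error equals a supremum over closed paths. We find the exact factor by which this formula can fail for several outputs. If paths can be closed by adding at most $N$ points, the factor is $\sqrt{8(N-1)}$ for Euclidean outputs and $2N$ for arbitrary norms. We also determine its dependence on the output space and, in order, on the number of input points.*

## 1. INTRODUCTION

Approximation by neural networks is usually studied for one real output. A *single hidden layer network with $m$ outputs* and input $\mathbf x\in\mathbb R^d$ is a sum

$$\sum_{i=1}^r \mathbf c_i\,\sigma(\mathbf w^i\cdot \mathbf x-\theta_i)\tag{1.1}$$

with weights $\mathbf w^i\in\mathbb R^d$, thresholds $\theta_i\in\mathbb R$ and vector coefficients $\mathbf c_i\in\mathbb R^m$. In density problems the outputs can be treated one at a time. This applies to the theorem of Leshno, Lin, Pinkus and Schocken [14], and to the results on restricted weights collected in [11]. Computing the error is a different matter, because the norm on $\mathbb R^m$ couples the outputs.

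Suppose the weights take only two values. For a real continuous function $f$ on a compact set $Q$, Ismailov [10] proved that the uniform approximation error is

$$E(f)=G(f):=\sup_p|G_p(f)|,\tag{1.2}$$

where $G_p(f)$ is the alternating mean of $f$ along a closed path $p$. He assumed that $\sigma$ is not mean periodic, that $f$ has a best approximation by sums of two ridge functions, and that paths can be closed by adding at most $N$ points. Such formulas go back to Diliberto and Straus [3]. For the general theory and later work see [15, 11, 1]. These results concern real functions.

Both sides of (1.2) make sense for vector functions, but they need not agree. Let $Q=[0,1]^2$, take the coordinate weights, and put $f(x_1,x_2)=x_1\zeta(x_2)$, where $\zeta$ traces an equilateral triangle inscribed in the unit circle of $\mathbb C$. Then $E(f)=1/2$ is half the circumradius of the triangle, while $G(f)=\sqrt3/4$ is a quarter of its diameter.

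We therefore ask: *by what factor can the error exceed the supremum over closed paths?* This question does not seem to have been considered. We prove the following.

- The number $N$, which does not appear in (1.2), governs the answer. For every $N\ge2$, the best factor valid for any number of outputs is exactly $\sqrt{8(N-1)}$ for Euclidean norms and exactly $2N$ for arbitrary norms. This is the main result (Theorems 2.1 and 2.2). No best approximation is assumed to exist.
- For a fixed output space, the best factor valid for all $N$ is its projection constant. For complex functions it is $4/\pi$ (Theorem 2.3).
- On sets of at most $n$ points, the best factor has order $\sqrt{\min\{m,N,\log n\}}$ for Euclidean norms and $\min\{\sqrt m,N,\log n\}$ for arbitrary norms (Theorem 2.4 and Corollary 2.2).

The closest earlier work lies in Banach space theory. Theorem 2.3 rests on Rieffel's theorem [18] that Lipschitz extension constants equal projection constants. For finite sets and arbitrary norms, our problem amounts to finding minimal projections onto cycle spaces of graphs, which were studied by Dilworth, Kutzarova and Ostrovskii [4, 5]. In that setting the upper bound $2N$ is the usual spanning tree estimate, and the order $\log n$ can be deduced from [4, 7]. The new points are the Euclidean estimates, the exactness of both constants for every $N$, and the joint dependence on $m,N,n$.

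The use of forward and backward martingales is in the spirit of [17]. The control of transition probabilities by entropy increments follows [2]. A related logarithmic bound for electrical flows was obtained in [9].

## 2. THE MAIN RESULT

Fix linearly independent vectors $\mathbf a,\mathbf b\in\mathbb R^d$. Fix also $\sigma\in C(\mathbb R)$ which is not mean periodic, that is, whose translates span a dense subspace of $C(\mathbb R)$. Let $Y$ be a finite-dimensional real normed space. We write $|\cdot|$ for Euclidean norms.

Denote by $\mathcal N(\sigma,Y)$ the set of sums (1.1) with $\mathbf c_i\in Y$ and $\mathbf w^i\in\{\mathbf a,\mathbf b\}$. For a compact set $Q\subset\mathbb R^d$ and $f\in C(Q,Y)$ put

$$E(f)=\inf_{\Lambda\in\mathcal N(\sigma,Y)}\ \max_{\mathbf x\in Q}\|f(\mathbf x)-\Lambda(\mathbf x)\|.$$

By the assumption on $\sigma$, this is also the distance from $f$ to the *ridge sums* $g(\mathbf a\cdot\mathbf x)+h(\mathbf b\cdot\mathbf x)$, where $g,h\in C(\mathbb R,Y)$.

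**Definition 2.1** (see [10]). *A path is a sequence of points of $Q$ whose successive differences are nonzero and orthogonal alternately to $\mathbf a$ and to $\mathbf b$. A path $p=(\mathbf p_1,\dots,\mathbf p_{2k})$ is closed if it remains a path when $\mathbf p_1$ is appended.*

We set

$$G_p(f)=\frac1{2k}\sum_{i=1}^{2k}(-1)^{i+1}f(\mathbf p_i),\qquad G(f)=\sup_p\|G_p(f)\|.$$

The supremum is over closed paths, and it is zero if there are none.

It is convenient to regard $Q$ as the edge set of a bipartite multigraph. Its sides $A$ and $B$ are disjoint copies of $\mathbf a\cdot Q$ and $\mathbf b\cdot Q$. The point $\mathbf x$ is an edge directed from $\mathbf a\cdot\mathbf x$ to $\mathbf b\cdot\mathbf x$. Every finite simple bipartite graph without isolated vertices arises in this way.

A *chain* is a finite real combination $z=\sum z(\mathbf x)e_{\mathbf x}$ of edges. Its *value* is $f(z)=\sum z(\mathbf x)f(\mathbf x)$, and its *boundary* is $\sum z(\mathbf x)(1_{\mathbf b\cdot\mathbf x}-1_{\mathbf a\cdot\mathbf x})$. A walk defines a chain, each step being counted with the sign of its direction. An *arc* is a walk with distinct vertices. A *circulation* is a chain with zero boundary.

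Closed paths are closed walks, and simple cycles are closed paths. Every circulation is a positive combination of simple cycles without cancellation. Hence simple cycles suffice in the definition of $G(f)$, and

$$\|f(z)\|\le G(f)\|z\|_1\quad\text{for every circulation }z.\tag{2.1}$$

**Definition 2.2.** *The set $Q$ has property $(C_N)$ if any two vertices joined by a walk are joined by a walk with at most $N$ edges.*

This is the closing hypothesis in the form in which it is used in [10]. Indeed, a shortest walk is a path. So $(C_N)$ holds if every path with more than $N$ points can be closed by adding at most $N$ points. Every finite set has property $(C_N)$ for some $N$.

The next lemma is essentially known (cf. [10, 15]).

**Lemma 2.1.** *(a) We always have $G(f)\le E(f)$.*

*(b) If $E(f)>0$, there are a probability measure $\mu$ on $Q$ and a Borel function $\varphi:Q\to Y^*$ with $\|\varphi(\mathbf x)\|=1$ such that*

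$$\int\langle\varphi,f\rangle\,d\mu=E(f),\qquad \mathbb E_\mu[\varphi\mid \mathbf a\cdot\mathbf x]=\mathbb E_\mu[\varphi\mid \mathbf b\cdot\mathbf x]=0.\tag{2.2}$$

*(c) If $Y=\mathbb R$ and $(C_N)$ holds, then $E(f)=G(f)$.*

*Proof.* The operators $G_p$ have norm at most one and annihilate ridge sums. This gives (a). Part (b) follows from the Hahn–Banach and Riesz theorems and the polar decomposition of a vector measure.

In (c) we may assume $E(f)>0$. Let $\mu_\pm$ be twice the restriction of $\mu$ to $\{\varphi=\pm1\}$. By (2.2), these are probability measures with the same image in $A$ and the same image in $B$.

Define a random walk $V_0,\mathbf x_1,V_1,\mathbf x_2,\dots$ as follows. Draw $V_0\in A$ from the common image. Given the past, draw $\mathbf x_k$ from $\mu_+$ for odd $k$ and from $\mu_-$ for even $k$, conditioned on having the endpoint $V_{k-1}$. Let $V_k$ be its other endpoint. By induction, $\mathbf x_k$ has law $\mu_+$ or $\mu_-$ respectively.

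For even $t$, the first $t$ steps have expected value $tE(f)$. Closing this walk and using (2.1), we get
$$tE(f)\le(t+N)G(f)+N\max|f|.$$
Divide by $t$ and let $t\to\infty$. ∎

**Theorem 2.1.** *Let $Q$ have property $(C_N)$, where $N\ge2$, and let $f\in C(Q,Y)$. Then*

$$E(f)\le 2N\,G(f).\tag{2.3}$$

*If $Y$ is Euclidean, then*

$$E(f)\le\sqrt{8(N-1)}\;G(f).\tag{2.4}$$

*Proof.* Assume $E(f)>0$ and take $\mu,\varphi$ as in (2.2).

The walks of a given length form a compact set. By $(C_N)$, lying in the same component is therefore a closed relation on the vertices. Let $o(v)$ be the smallest vertex of the component of $v$ that lies in $A$ if $N$ is odd, and in $B$ if $N$ is even. The function $o$ is lower semicontinuous, hence Borel.

A continuous surjection between compact metric spaces has a Borel right inverse. So we can choose a shortest walk $\gamma_v$ from $o(v)$ to $v$ in a Borel way. Its length is at most $N$. By parity, it is at most $N-1$ when $v\in A$. The function $u(v)=f(\gamma_v)$ is bounded and Borel.

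By (2.1),
$$\|f(\mathbf x)+u(\mathbf a\cdot\mathbf x)-u(\mathbf b\cdot\mathbf x)\|\le 2N\,G(f).$$
Integration against $\varphi\,d\mu$ gives (2.3).

Now let $Y$ be Euclidean. Run the random walk from Lemma 2.1 with $\mu_+=\mu_-=\mu$ for $t=2(N-1)$ steps, and put

$$M=\sum_{k=1}^t(-1)^{k+1}\varphi(\mathbf x_k),\qquad S=u(V_0)+\sum_{k=1}^t(-1)^{k+1}f(\mathbf x_k)-u(V_t).$$

Since $V_0,V_t\in A$, the vector $S$ is the value of a closed walk of length at most $2t$. Thus $|S|\le2t\,G(f)$.

By (2.2) and the Markov property, $\varphi(\mathbf x_k)$ has conditional mean zero given $V_0,\mathbf x_1,\dots,V_{k-1}$. It also has conditional mean zero given $V_k,\mathbf x_{k+1},\dots,V_t$. All mixed terms therefore vanish, including those containing $u$, and
$$\mathbb E|M|^2=t,\qquad \mathbb E\langle M,S\rangle=tE(f).$$
The Cauchy–Schwarz inequality gives $tE(f)\le\sqrt t\cdot2t\,G(f)$, which is (2.4). ∎

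To show that (2.4) is exact we need two lemmas. Fix an integer $R\ge1$ and put

$$c(\tau)=\min\Big\{\frac3{10},\ \frac1{\sqrt{8\tau}},\ \frac1\tau\Big\},\qquad\tau>0.$$

Note that $c$ is nonincreasing, $\tau c(\tau)$ is nondecreasing, and $\tau c(\tau)^2\le1/8$.

**Lemma 2.2.** *Let $\gamma_1,\dots,\gamma_k$ be the chains of arcs of positive lengths $R\tau_1,\dots,R\tau_k$ in a tree with oriented edges. Suppose that all coordinates of $T=-\sum\gamma_i$ are $0$ or $\pm1$. Then*

$$\Big|T+\sum_{i=1}^kc(\tau_i)\gamma_i\Big|\le\frac{\|T\|_1+kR}{\sqrt{8R}}.$$

*Proof.* Write $c_i=c(\tau_i)$, $F=T+\sum c_i\gamma_i$, $\Phi=|F|^2/R$ and $j=\|T\|_1/R$. We must show that $8\Phi\le(j+k)^2$.

**Case 1:** $k=1$. Here $\tau_1=j$ and $\sqrt\Phi=(1-c(j))\sqrt j$.

- If $c(j)=3/10$, use $0.7\sqrt j\le0.35(j+1)$.
- If $c(j)=1/\sqrt{8j}$, use $\sqrt{8j}\le j+2$.
- If $c(j)=1/j$, then $j\ge8$, and so $\sqrt{8j}\le j$.

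**Case 2:** $k=2$. Let $\tau_1\le\tau_2$, and let the arcs have $R\omega$ common edges. By the hypothesis on $T$, they traverse these edges in opposite directions. Thus $j=\tau_1+\tau_2-2\omega$. Since $\omega\le\tau_1$,

$$\begin{aligned}\Phi&=(1-c_1)^2(\tau_1-\omega)+(1-c_2)^2(\tau_2-\omega)+\omega(c_1-c_2)^2\\&\le j-c_2(\tau_2-\tau_1)+\tau_1(c_1-c_2)=j+\tau_1c_1-\tau_2c_2\le j.\end{aligned}$$

Finally, $8j\le(j+2)^2$.

**Case 3:** $k\ge3$. Put $s=\lfloor(k-1)/2\rfloor$. Take an edge $e$, oriented so that $F(e)\ge0$. The number of arcs crossing $e$ positively is at most $s$ if $T(e)=1$, at most $\lfloor k/2\rfloor$ if $T(e)=0$, and at most $s+1$ if $T(e)=-1$. In the last case the term $T(e)$ outweighs one of these arcs. By the Cauchy–Schwarz inequality, in all three cases

$$F(e)^2\le\kappa\,|T(e)|+\lfloor k/2\rfloor\sum_{i:\,\gamma_i(e)\ne0}c_i^2,\qquad \kappa=1+\frac{3s}5.\tag{2.5}$$

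Summing over $e$, we get
$$8\Phi\le8\kappa j+k\lfloor k/2\rfloor.\tag{2.6}$$
Since $(j+k)^2-8\kappa j\ge8\kappa(k-2\kappa)$, it suffices to have

$$8\kappa(k-2\kappa)\ge k\lfloor k/2\rfloor.\tag{2.7}$$

For $k=2s+2$ this reads $1.84s^2+2.4s\ge2$, which holds for $s\ge1$. For $k=2s+1$ it reads $1.84s^2+0.6s\ge8$, which holds for $s\ge2$.

Only $k=3$ remains. If $j\ge6$, then (2.6) gives $8\Phi\le12.8j+3\le(j+3)^2$.

Let $j<6$. We claim that $F(e)\le7/6$ whenever $T(e)=1$. This is clear unless one arc, say $\gamma_3$, crosses $e$ positively and $c_3>1/6$. In that case $\tau_3<9/2$, and both $\gamma_1$ and $\gamma_2$ cross $e$ negatively. Two arcs of a tree that agree in direction on one edge agree on all their common edges. Hence
$$R(\tau_1+\tau_2)=\|\gamma_1+\gamma_2\|_1=\|T+\gamma_3\|_1\le R(j+\tau_3)<12R.$$
So $\max(c_1,c_2)\ge c(6)>1/7$, and $F(e)\le1+3/10-1/7<7/6$, as claimed.

It follows that (2.5) holds with $\kappa=4/3$. This value satisfies (2.7) for $k=3$. ∎

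A *chord* will mean an auxiliary link of length $R$ between two vertices of a graph. It carries a value in $Y$, which changes sign when the direction is reversed. Ordinary edges have length one.

**Lemma 2.3.** *Let $f$ be a $Y$-valued function on the edges of a finite simple bipartite graph $\Gamma_0$. Suppose that every two distinct vertices are joined by a chord, and that the value of each simple cycle of edges and chords has norm at most $\varepsilon$ times its length. Then, for any $\varepsilon'>\varepsilon$, the function $f$ extends to a finite simple bipartite graph of diameter at most $R+1$ so that $G(f)\le\varepsilon'$.*

*Proof.* For small $\delta>0$ choose a linear map $J:Y\to\ell_\infty^K$ with

$$(1-\delta)\|y\|\le\|Jy\|\le\|y\|.\tag{2.8}$$

Let $U_i(v)$ be the maximum, over all walks of edges and chords ending at $v$, of the $i$th coordinate of $J(\text{value})$ minus $\varepsilon$ times the length. The hypothesis makes this maximum finite. Put $U=(U_1,\dots,U_K)$. Extending walks along a link from $v$ to $v'$, in either direction, shows that
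$$\|J(\text{value of the link})-U(v')+U(v)\|\le\varepsilon\cdot(\text{length of the link}).$$
In the seminorm $\operatorname{dist}(\cdot,JY)$, the convex hull of the points $U(v)$ therefore has diameter at most $R\varepsilon$.

Take a finite $\delta$-net in this hull. For each net point add one new vertex to each side of $\Gamma_0$, and let $U$ send both vertices to that point. Join nonadjacent vertices $v\in A$ and $v'\in B$ whenever some $y\in Y$ satisfies
$$\|Jy-U(v')+U(v)\|\le\varepsilon+2\delta,$$
and put $f=y$ on the new edge. Summation around a cycle gives $G(f)\le(\varepsilon+2\delta)/(1-\delta)$.

Given two vertices, divide the segment between their images into $R$ or $R+1$ equal parts, as parity requires. Replace the interior division points by nearest net points, taken on alternating sides. This produces a walk of length at most $R+1$ between the two vertices. ∎

Our lower bounds start from graphs of large girth. By the Erdős–Sachs theorem [6] and passage to a bipartite double cover, for $D\ge3$ and $k\ge2$ there is a connected $D$-regular bipartite graph $\Gamma_0$ of girth greater than $k$ with $q\le D^{Ck}$ edges. Here and below, $C$ denotes absolute constants.

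Let $Z\subset\mathbb R^q$ be the space of circulations of $\Gamma_0$, and let $P$ be the orthogonal projection onto $Z$. There are $2q/D$ vertices, so
$$\operatorname{tr}P\ge q(1-2/D).\tag{2.9}$$
Suppose a $Y^*$-valued function $\varphi$ on the edges of $\Gamma_0$ has zero sum at each vertex. Then it annihilates ridge sums. Hence, on any graph containing $\Gamma_0$,

$$\frac1q\sum_{\mathbf x\in\Gamma_0}\langle\varphi(\mathbf x),f(\mathbf x)\rangle\le E(f)\max\|\varphi\|.\tag{2.10}$$

The function $\varphi(\mathbf x)=Pe_{\mathbf x}$ has this zero sum property.

**Theorem 2.2.** *For every $N\ge2$, the constants in (2.3) and (2.4) are the smallest possible, even for finite sets $Q$.*

*Proof.* **Euclidean norms.** Put $R=N-1$ and $\varepsilon_0=1/\sqrt{8R}$. Take large $D$ and $L$, and let $\Gamma_0$ have girth greater than $L(L+1)$. Put $Y=\mathbb R^q$ and $f(\mathbf x)=e_{\mathbf x}$. By (2.9) and (2.10), every extension of $f$ has $E(f)\ge1-2/D$.

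If two vertices are at distance $l\le L$, give their chord the value $c(l/R)\gamma$, where $\gamma$ is the shortest arc between them. Call these chords short. Give all other chords the value zero. Every chord value has norm at most $\varepsilon_0R$.

Consider a closed walk with at most $L+1$ links that uses no ordinary edge twice. Its vertices, its edges and the arcs of its short chords form a forest, by the girth assumption. Complete this forest to a tree by auxiliary arcs longer than $L$.

In this tree the short chords keep their arcs. The ends of any other chord are at a distance $l>L$. For such a chord, the term in Lemma 2.2 has norm $c(l/R)\sqrt l\le R/\sqrt L$. By that lemma, the value of the closed walk has norm at most $\varepsilon_1$ times its length, where $\varepsilon_1=\varepsilon_0+L^{-1/2}$.

A simple cycle with $\ell>L+1$ links splits into at most $2\ell/L$ pieces with at most $L$ links each. Closing a piece by a chord shows that its value has norm at most $\varepsilon_1(\text{length}+2R)$. So Lemma 2.3 applies with $\varepsilon=\varepsilon_1(1+4R/L)$.

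Letting $D,L\to\infty$, we obtain finite sets with property $(C_N)$ for which $E(f)/G(f)$ tends to $\sqrt{8(N-1)}$.

**Arbitrary norms.** Let $\Gamma_0$ have girth at least $2N$. We use Tits's free construction of generalized polygons [20]. Whenever two vertices are at distance $N+1$, join them by a new arc of length $N-1$. Do this for one pair at a time, returning to every pair infinitely often. The union $\Gamma_\infty$ is bipartite, with girth at least $2N$ and diameter at most $N$.

For a vertex $s$ of $\Gamma_0$, let $\rho_s(v)$ be the distance from $s$ to $v$ along new edges only, truncated at $2N$. Identify vertices on the same side at which all the functions $\rho_s$ agree, and merge parallel edges. The result is a finite graph $\Gamma\supset\Gamma_0$ of diameter at most $N$.

Every simple cycle of $\Gamma$ containing an edge of $\Gamma_0$ has length at least $2N$. Indeed, a run of new edges between vertices $s,s'$ of $\Gamma_0$ has length at least $\rho_s(s')$. A shorter cycle would therefore yield a closed walk in $\Gamma_\infty$ of length less than $2N$ that uses some edge exactly once. This contradicts the girth.

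Let $0<\delta<1$ and $D\ge2\delta^{-3}$. Call an edge $\mathbf x$ of $\Gamma_0$ good if $|e_{\mathbf x}-Pe_{\mathbf x}|\le\delta$. By (2.9), at least $(1-\delta)q$ edges are good. Let $Y$ be $Z$ with the maximum norm. Put $f(\mathbf x)=Pe_{\mathbf x}$ on good edges and $f=0$ on all other edges of $\Gamma$.

The value of a simple cycle of length $\ell$ has norm at most $1+\delta\ell$, and it is zero if $\ell<2N$. Thus $G(f)\le1/(2N)+\delta$. Applying (2.10) with $\varphi(\mathbf x)$ equal to evaluation at $\mathbf x$, we get $E(f)\ge(1-\delta)(1-\delta^2)$. Let $\delta\to0$. ∎

We now fix the output space. Its *projection constant* $\lambda(Y)$ is the least $\lambda$ such that every operator from a subspace of a Banach space into $Y$ extends to the whole space, with norm increased by a factor of at most $\lambda$. Rieffel [18] proved that $\lambda(Y)$ is also the least such factor for the extension of $Y$-valued Lipschitz maps from subsets of metric spaces. Since $Y$ is finite-dimensional, Tychonoff's theorem shows that finite metric spaces suffice here.

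**Theorem 2.3.** *If $Q$ has property $(C_N)$ for some $N$, then $E(f)\le\lambda(Y)G(f)$ for all $f\in C(Q,Y)$. For every $Y$ this constant is the smallest possible, even for finite sets $Q$.*

*Proof.* Take $J$ as in (2.8). By Lemma 2.1(c), each coordinate of $Jf$ is within $G(f)+\delta$ of a scalar network. Extend $J^{-1}$ to an operator $\ell_\infty^K\to Y$ of norm at most $\lambda(Y)/(1-\delta)$, and apply it to the vector of these networks. Letting $\delta\to0$ proves the inequality.

Conversely, suppose that $E(f)\le\lambda G(f)$ on all finite sets. Then $\lambda\ge1$. Let $(X,\rho)$ be a finite metric space, let $X_0$ be a nonempty proper subset, and let $F:X_0\to Y$ be $1$-Lipschitz. Put $F=0$ outside $X_0$.

Fix $k\in\mathbb N$. Join each pair $s,s'\in X$, not both in $X_0$, by its own arc of length $2\lceil k\rho(s,s')\rceil$. Define $f$ so that this arc has value $2k(F(s')-F(s))$. Then identify all points of $X_0$ to one vertex $o$.

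A simple cycle avoiding $o$ has value zero. A simple cycle through $o$ has value $2k(F(s')-F(s))$ and length at least $2k\rho(s,s')$, for some $s,s'\in X_0$. Hence $G(f)\le1$ and $E(f)\le\lambda$.

So there is a function $u$ on the vertices, with $u(o)=0$, whose increment along each edge is within $\lambda$ of $f$. The map $F-u/(2k)$ extends $F|_{X_0}$. Summation along the arcs shows that its Lipschitz constant is at most $\lambda+O(1/k)$. By Rieffel's theorem, $\lambda\ge\lambda(Y)$. ∎

**Corollary 2.1.** *The formula $E(f)=G(f)$ holds for all $Y$-valued functions on all finite sets if and only if $Y$ is isometric to $\ell_\infty^m$. The best constant in Theorem 2.3 is $4/\pi$ for complex functions and $3/2$ for three Euclidean outputs.*

Indeed, $\lambda(Y)=1$ exactly when $Y$ is isometric to $\ell_\infty^m$ [16], while $\lambda(\ell_2^2)=4/\pi$ and $\lambda(\ell_2^3)=3/2$ [8, 19].

On finite sets there is also a bound that depends on neither $N$ nor the number of outputs.

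**Theorem 2.4.** *Let $Q$ have at most $n$ points, where $n\ge2$. Then $E(f)\le515\log n\cdot G(f)$. If $Y$ is Euclidean, then $E(f)\le23\sqrt{\log n}\;G(f)$.*

*Proof.* Assume $E=E(f)>0$, take $\mu,\varphi$ as in (2.2), and replace $Q$ by the support of $\mu$. This does not increase $G(f)$. By (2.2), every vertex now has degree at least two, so there are at most $n$ vertices. We shall prove that

$$E\le515\,G(\varphi)\,G(f)\log n.\tag{2.11}$$

Since $G(\varphi)\le1$, this gives the first assertion. In the Euclidean case, let $v_0$ be a best ridge sum for $f$. Then (2.2) forces $f-v_0=E\varphi$ on $Q$. Hence $G(\varphi)=G(f)/E$, and the second assertion follows too.

**Step 1. Reduction to averaged walks.** Let $\pi(v)$ be half the measure of the edges at $v$. Consider the stationary reversible Markov chain $(V_t)$ which stays at $v$ with probability $1/2$ and crosses an edge $\mathbf x$ at $v$ with probability $\mu(\mathbf x)/(4\pi(v))$. Let $\xi_k\in\{0,\pm e_{\mathbf x}\}$ be its $k$th step, and put

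$$W_t=\mathbb E[\xi_1+\dots+\xi_t\mid V_0,V_t],\qquad L_t^2=\mathbb E\|W_t\|_1^2.$$

Write $\Psi(z)=\langle\varphi(z),f(z)\rangle$, $b_t=\mathbb E\Psi(W_t)$ and $g=G(\varphi)G(f)$.

Let $X$ be a random chain with boundary $1_{V_t}-1_{V_0}$. Let $X'$ be a conditionally independent copy of $X$ given $V_0,V_t$. Then $X-X'$ is a circulation, so (2.1) gives

$$\mathbb E\Psi(X)-\mathbb E\Psi(\mathbb E[X\mid V_0,V_t])=\tfrac12\mathbb E\Psi(X-X')\le2g\,\mathbb E\|X\|_1^2.\tag{2.12}$$

For $X=\xi_1$ this yields $E/2-b_1\le g$.

Next let $X=W_t+W_t'$, where $W_t'$ is the analogue of $W_t$ for the time interval $[t,2t]$. By the Markov property, $\mathbb E[X\mid V_0,V_{2t}]=W_{2t}$. By (2.2) and reversibility,
$$\mathbb E[\varphi(W_t')\mid V_0,V_t]=0,\qquad \mathbb E[\varphi(W_t)\mid V_t,V_{2t}]=0.$$
Thus $\mathbb E\Psi(X)=2b_t$, and (2.12) at time $2t$ gives $2b_t-b_{2t}\le8gL_t^2$.

Divide by $2t$ and sum over $t=1,2,4,\dots$. Since $|b_t|\le L_t^2\max\|f\|$, we obtain

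$$\frac E2\le g\Big(1+4\sum_{t=1,2,4,\dots}\frac{L_t^2}t\Big),\tag{2.13}$$

provided the series converges.

**Step 2. An estimate for $L_t$.** Let $p_s$ be the $s$-step transition matrix. Introduce the Euclidean unit vectors $\psi_s(v)=\sqrt{p_s(v,\cdot)}$. Writing $\alpha,\beta$ for the ends of $\mathbf x$, put
$$\eta_s=\sum_{\mathbf x}\mu(\mathbf x)\,|\psi_s(\alpha)-\psi_s(\beta)|^2.$$
By reversibility, the probability that $V_0=v$, $\xi_k=e_{\mathbf x}$ and $V_t=v'$ is
$$r_+=\tfrac14\mu(\mathbf x)\,p_{k-1}(\alpha,v)\,p_{t-k}(\beta,v').$$
The corresponding probability $r_-$ for $\xi_k=-e_{\mathbf x}$ is obtained by exchanging $\alpha$ and $\beta$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\big\|\mathbb E[\xi_k\mid V_0,V_t]\big\|_1^2&=\sum_{v,v'}\frac{\big(\sum_{\mathbf x}|r_+-r_-|\big)^2}{\mathbb P(V_0=v,V_t=v')}\\&\le2\sum_{v,v',\mathbf x}(\sqrt{r_+}-\sqrt{r_-})^2\le\frac{\eta_{k-1}+\eta_{t-k}}2.\end{aligned}$$

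The last step uses $1-\rho\rho'\le(1-\rho)+(1-\rho')$ for the inner products $\langle\psi_s(\alpha),\psi_s(\beta)\rangle$ with $s=k-1$ and $s=t-k$. Minkowski's inequality now gives
$$L_t\le\sqrt2\,S_t,\qquad S_t=\sum_{s<t}\sqrt{\eta_s}.$$

**Step 3. Entropy.** Let $H_s$ be the entropy of $p_s(v,\cdot)$, averaged over $v$ with respect to $\pi$. Then $0\le H_s\le\log n$. The increment $H_{s+1}-H_s$ is the expected relative entropy of $p_s(V_1,\cdot)$ with respect to $p_{s+1}(V_0,\cdot)$. Relative entropy dominates the squared Hellinger distance, so
$$H_{s+1}-H_s\ge\mathbb E|\psi_s(V_1)-\psi_{s+1}(V_0)|^2.$$
Distribute the probability of staying at a vertex among its edges. Each of the two directions $(v,v')$ of an edge $\mathbf x$ then contributes to the right side
$$\frac{\mu(\mathbf x)}4\Big(|\psi_s(v')-\psi_{s+1}(v)|^2+|\psi_s(v)-\psi_{s+1}(v)|^2\Big)\ge\frac{\mu(\mathbf x)}8|\psi_s(v)-\psi_s(v')|^2.$$
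Therefore $\sum_s\eta_s\le4\log n$.

Since $S_t$ is nondecreasing, $S_t^2/t\le2\sum_{t\le r<2t}(S_r/r)^2$. Hardy's inequality gives
$$\sum_{t=1,2,4,\dots}\frac{L_t^2}t\le4\sum_{r\ge1}\Big(\frac{S_r}r\Big)^2\le16\sum_s\eta_s\le64\log n.$$
By (2.13), $E\le g(2+512\log n)$, which implies (2.11). ∎

The three kinds of bounds are sharp simultaneously.

**Corollary 2.2.** *Let $m\ge1$, $N\ge2$ and $n\ge4$. Consider $m$ outputs and all sets with at most $n$ points that have property $(C_N)$. Up to absolute constant factors, the supremum of $E(f)/G(f)$ equals*

$$\sqrt{\min\{m,\,N,\,\log n\}}\quad\textit{for the Euclidean norm},$$

$$\min\{\sqrt m,\,N,\,\log n\}\quad\textit{over all norms}.$$

*Proof.* The upper bounds follow from Theorems 2.1, 2.3 and 2.4, together with the Kadec–Snobar inequality $\lambda(Y)\le\sqrt m$ [13]. Both suprema are at least one and are nondecreasing in $m,N,n$. So it suffices to give, for each $k\ge2$, examples with $N,\log n\le Ck$ of two kinds:

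- a Euclidean example with $m\le Ck$ and ratio at least $\sqrt k/C$;
- a general example with $m\le Ck^2$ and ratio at least $k/C$.

Take $\Gamma_0$ with $D=4$ and girth greater than $k$. Join a new vertex to each vertex of $A$ by its own arc of length $k$. The resulting graph has diameter at most $2k+2$ and at most $e^{Ck}$ edges. Each simple cycle has length $\ell>k$, and its part in $\Gamma_0$ splits into at most $2\ell/k$ arcs of length at most $k$.

Consider all arcs $\gamma$ of $\Gamma_0$ of length at most $k$, together with the vectors $Pe_{\mathbf x}$. These are at most $e^{Ck}$ vectors. By the Johnson–Lindenstrauss lemma [12], for $0<\delta\le1/4$ there is a linear map $T:\mathbb R^q\to\mathbb R^m$ with $m\le Ck/\delta^2$ such that any two of them satisfy
$$|\langle Tz,Tz'\rangle-\langle z,z'\rangle|\le\delta|z||z'|.$$
Put $f(\mathbf x)=Te_{\mathbf x}$ and $\varphi(\mathbf x)=TPe_{\mathbf x}$ on $\Gamma_0$, and put $f=0$ elsewhere. By (2.9), the left side of (2.10) is at least $1/2-\delta\ge1/4$.

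For the Euclidean norm take $\delta=1/4$. Then $|\varphi|\le2$ and $|T\gamma|\le2\sqrt k$. Hence $E(f)\ge1/8$ and $G(f)\le4/\sqrt k$.

For the second example take $\delta=1/(4\sqrt k)$ and the norm
$$\|y\|=\max\Big\{\frac{|y|}{\sqrt k},\ \max_{\mathbf x}|\langle\varphi(\mathbf x),y\rangle|\Big\}.$$
Then (2.10) gives $E(f)\ge1/4$. The chain $\gamma-P\gamma$ is a unit flow between the ends of $\gamma$. It is orthogonal to all circulations, so it has no directed cycle, and its coordinates are at most one in modulus. Thus $|\langle Pe_{\mathbf x},\gamma\rangle|\le2$ and $\|T\gamma\|\le3$. It follows that $G(f)\le6/k$. ∎

**Example.** Let $Q$ be the parallelogram considered in [10],
$$Q=\{\mathbf x\in\mathbb R^2:\ c_1\le\mathbf a\cdot\mathbf x\le d_1,\ c_2\le\mathbf b\cdot\mathbf x\le d_2\},$$
where $c_1<d_1$ and $c_2<d_2$. It has property $(C_2)$. For any number of outputs we therefore have
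$$G(f)\le E(f)\le2\sqrt2\,G(f)$$
in the Euclidean norm, and $E(f)\le4G(f)$ in every norm.

Both constants are exact on this fixed set. For $N=2$, the graphs in Theorem 2.2 are complete bipartite, so we may place them in $Q$ as grids. Extend a function $f$ from such a grid by
$$\tilde f(\mathbf x)=\sum_{v,v'}\chi_v(\mathbf a\cdot\mathbf x)\,\chi'_{v'}(\mathbf b\cdot\mathbf x)\,f(v,v'),$$
where $(\chi_v)$ and $(\chi'_{v'})$ are continuous partitions of unity interpolating at the grid values. Clearly $E(\tilde f)\ge E(f)$.

If $z$ is a circulation in $Q$, then
$$z'(v,v')=\sum_{\mathbf x}z(\mathbf x)\chi_v(\mathbf a\cdot\mathbf x)\chi'_{v'}(\mathbf b\cdot\mathbf x)$$
is a circulation in the grid, with $\|z'\|_1\le\|z\|_1$ and $f(z')=\tilde f(z)$. Hence $G(\tilde f)\le G(f)$.

**Remark.** Theorem 2.4 has no analogue for three weights. Take the coordinate weights in $\mathbb R^3$. For finite $Q$, let $Z$ be the space of functions on $Q$ with zero sum on every plane parallel to a coordinate plane. The natural replacement for $G(f)$ is the supremum of $\|f(z)\|/\|z\|_1$ over nonzero $z\in Z$. By duality, it equals $E(f)$ for real $f$.

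Select each point of $\{1,\dots,k\}^3$ independently with probability $20/k^2$. In the incidence graph of the selected points and the $3k$ planes, the expected number of cycles of length $2\ell$ is at most $60^\ell$. After deleting points we obtain, for large $k$, a set of $n=6k$ points whose incidence graph has girth at least a constant multiple of $\log n$.

Let $z\in Z$, and consider the tree-like neighbourhood of a point. Every point in it lies on at least two planes leading away from the centre. On each of these planes, the other points carry at least as much of $|z|$ as that point does. The mass of $|z|$ therefore at least doubles from one generation of points to the next. So $\|z\|_1\ge n^{\kappa}\|z\|_\infty$ for an absolute $\kappa>0$.

For the Euclidean function $f(\mathbf x)=e_{\mathbf x}$ this gives $G(f)\le n^{-\kappa/2}$. On the other hand, the argument for (2.10) gives $E(f)\ge\dim Z/n\ge1/2$. Thus with three weights the ratio can grow as a power of $n$.
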